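# CHANCE CONSTRAINED PROBLEMS: A SHORT PROOF OF THE PENALTY REFORMULATION THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Branda's theorem on the asymptotic equivalence of programs with several joint chance constraints and programs with expected penalties. The setting is the original one: a compact set of decisions, continuous data, a moment bound on the penalties, an almost surely feasible point, and constraints that are active with probability zero. A single cluster point of the penalized solutions shows that both the penalty term and the violation probabilities vanish. No convergence theorem for penalty methods, distribution functions or Chebyshev estimate are needed. With the other assumptions in force, we also identify the weakest replacement of the last one under which the theorem holds for every continuous objective.

*Keywords:* chance constraints, penalty functions, asymptotic equivalence, almost sure constraints

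*Classification:* 90C15

## 1. INTRODUCTION

When the constraints of an optimization problem depend on a random vector, a decision has to be taken before its feasibility is known. One can then bound the probability of a violation, which leads to a chance constrained problem. One can also charge for the expected size of the violation, which leads to a penalty problem. The second model has a fixed feasible set, so it is useful to know when it can stand in for the first.

Ermoliev, Ermolieva, MacDonald and Norkin [6] related the two models for one joint chance constraint and the sum of positive parts as the penalty. Branda and Dupačová [5] admitted a general class of penalties. The theorem for several joint chance constraints, which is our subject, is due to Branda [2, Theorem 2.1]. Companion results cover generalized integrated chance constraints [3] and discrete distributions [4]. Exact penalization of a sampled chance constraint at a fixed level is a different question, see [8].

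We know of no proof of the full theorem simpler than the one in [2], and we take it as our benchmark. That proof first quotes a convergence theorem for penalty methods [1, Theorem 9.2.2]. It then splits each violation probability at a moving threshold, estimates one part by the Chebyshev inequality, and passes to the limit in the other through distribution functions that change with the penalty parameter.

We replace all of these steps by one observation. A cluster point of the penalized solutions satisfies the constraints strictly with probability one. Used as a competitor in the penalty problem, it forces the penalty term to zero. Since strict inequalities persist nearby, it forces the violation probabilities to zero as well.

The ingredients are classical. Passing to a cluster point is the usual device in the theory of penalty methods [1], and it is applied to almost sure constraints in [7, Proposition 3.4]. Continuity of probability functions whose constraints are active with probability zero is usually traced to Raik [9], and it is noted in [2, Remark 2.2]. The Hölder estimate and the two comparisons of optimal values that end our proof are those of [2]. Our contribution is the shorter route to the limits in the penalty parameter. Beyond compactness, the proof uses only dominated convergence and Hölder's inequality.

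Section 2 contains the theorem and its proof. Section 3 examines the assumption on active constraints, and Section 4 concludes.

## 2. REFORMULATION

Let $X\subseteq\mathbb R^n$, let $f:X\to\mathbb R$, and let $\omega$ be a random vector. For $j=1,\dots,m$ and $i=1,\dots,k_j$, let $g_{ji}(x,\omega)$ be real functions, measurable in $\omega$ for each $x\in X$. A *penalty function* is a continuous function $\vartheta_j:\mathbb R^{k_j}\to\mathbb R_+$ that vanishes exactly on the nonpositive orthant. In [2] it is also required to be nondecreasing, which we will not need. Put

$$
p_j(x,\omega)=\vartheta_j\big(g_{j1}(x,\omega),\dots,g_{jk_j}(x,\omega)\big),
$$

$$
\varepsilon_j(x)=P\big(p_j(x,\omega)>0\big),\qquad F(x)=\sum_{j=1}^m\mathbb E[p_j(x,\omega)].
$$

Thus $1-\varepsilon_j(x)=P(g_{ji}(x,\omega)\le0,\ i=1,\dots,k_j)$. Moreover, $F(x)=0$ if and only if all the inequalities $g_{ji}(x,\omega)\le 0$ hold almost surely.

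The chance constrained problem with levels $\epsilon=(\varepsilon_1,\dots,\varepsilon_m)$ is

$$
\psi_\epsilon=\min\{f(x):\ x\in X,\ \varepsilon_j(x)\le\varepsilon_j,\ j=1,\dots,m\},\tag{1}
$$

and the penalty problem with parameter $N>0$ is

$$
\varphi_N=\min_{x\in X}\,[f(x)+NF(x)].\tag{2}
$$

The symbols $x_\epsilon$ and $x_N$ stand for arbitrary optimal solutions of (1) and (2). We write $\varepsilon_{\max}=\max_j\varepsilon_j$, $\epsilon(x)=(\varepsilon_1(x),\dots,\varepsilon_m(x))$, $\varepsilon_{\max}(x)=\max_j\varepsilon_j(x)$, and $[t]=(t,\dots,t)\in\mathbb R^m$.

The levels that occur in the bounds below need not lie in $(0,1)$. We therefore allow all nonnegative levels in (1), with the conventions $1/0=\infty$ and $\infty\cdot0=0$. In particular, $\varphi_\infty=\min\{f(x):x\in X,\ F(x)=0\}$.

**Theorem 2.1** (Branda [2]). Let $X\neq\emptyset$ be compact, let $f$ be continuous, and let $\vartheta_1,\dots,\vartheta_m$ be penalty functions. Suppose that, for all $j$ and $i$,

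(i) $g_{ji}(\cdot,\omega)$ is almost surely continuous;

(ii) $p_j(x,\omega)\le C(\omega)$ for all $x\in X$, where $C\ge 0$ and $\mathbb E[C^{1+\kappa}]<\infty$ for some $\kappa>0$;

(iii) $F(x')=0$ for some $x'\in X$;

(iv) $P(g_{ji}(x,\omega)=0)=0$ for all $x\in X$.

Define

$$
\eta=\frac{\kappa}{2(1+\kappa)},\qquad \alpha_N(x)=NF(x),\qquad \beta_\epsilon(x)=\varepsilon_{\max}^{-\eta}F(x).
$$

Then the following statements hold.

(a) For each $\epsilon\in(0,1)^m$ and all sufficiently large $N$, every optimal solution of (2) is feasible for (1).

(b) For any sequences of optimal solutions and every $j$,

$$
\lim_{N\to\infty}\alpha_N(x_N)=\lim_{N\to\infty}\varepsilon_j(x_N)=\lim_{\varepsilon_{\max}\to0_+}\beta_\epsilon(x_\epsilon)=0 .
$$

(c) For every $N>0$,

$$
\varphi_{1/\varepsilon_{\max}^{\eta}(x_N)}-\beta_{\epsilon(x_N)}(x_{\epsilon(x_N)})\ \le\ \psi_{\epsilon(x_N)}\ \le\ \varphi_N-\alpha_N(x_N),\tag{3}
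$$

$$
\psi_{\epsilon(x_N)}+\alpha_N(x_N)\ \le\ \varphi_N\ \le\ \psi_{[1/N^{1/\eta}]}+\beta_{[1/N^{1/\eta}]}(x_{[1/N^{1/\eta}]}).\tag{4}
$$

**Proof.** By (i), (ii) and dominated convergence, $F$ is finite and continuous on $X$.

*Limits in $N$.* Let $N$ run through a sequence tending to infinity. It suffices to obtain the first two limits in (b) along some subsequence of every such sequence. By compactness we may therefore assume that $x_N\to z\in X$. Optimality of $x_N$ gives

$$
0\le NF(x_N)\le f(y)-f(x_N)\qquad\text{for all } y\in X \text{ with } F(y)=0.\tag{5}
$$

Take $y=x'$. The right-hand side is bounded, so $F(z)=\lim F(x_N)=0$. We may then take $y=z$, which gives $\alpha_N(x_N)\to0$.

By $F(z)=0$ and (iv), almost surely $g_{ji}(z,\omega)<0$ for all $j,i$. By (i), for almost every $\omega$ these finitely many strict inequalities also hold at $x_N$ once $N$ is large, and then $p_j(x_N,\omega)=0$. Dominated convergence, applied to the indicators of the events $\{p_j(x_N,\omega)>0\}$, gives $\varepsilon_j(x_N)\to0$. As the parameters and the optimal solutions were arbitrary, this also proves (a).

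*Limit in $\epsilon$.* The variable $p_j(x_\epsilon,\omega)$ is at most $C(\omega)$, and it vanishes outside an event of probability at most $\varepsilon_{\max}$. Since $\kappa/(1+\kappa)=2\eta$, Hölder's inequality yields

$$
0\le\beta_\epsilon(x_\epsilon)\le \varepsilon_{\max}^{-\eta}\; m\,\big(\mathbb E[C^{1+\kappa}]\big)^{1/(1+\kappa)}\,\varepsilon_{\max}^{2\eta}\to0 .
$$

*Bounds.* The point $x_N$ is feasible for (1) with levels $\epsilon(x_N)$, and $x_\epsilon$ is feasible for (2) with any parameter. Hence

$$
\psi_{\epsilon(x_N)}\le f(x_N)=\varphi_N-\alpha_N(x_N),\qquad
\varphi_{1/\varepsilon_{\max}^{\eta}}\le\psi_\epsilon+\beta_\epsilon(x_\epsilon).
$$

The first relation is the right half of (3) and the left half of (4). The second gives the other two halves on taking $\epsilon=\epsilon(x_N)$ and $\epsilon=[1/N^{1/\eta}]$. □

**Remark 2.2.** The optimal solutions to which the theorem refers do exist. Problem (2) minimizes a continuous function over a compact set. If $x^l\to x$ in $X$, then (i) gives

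$$
I_{(p_j(x,\omega)>0)}\le\liminf_{l\to\infty} I_{(p_j(x^l,\omega)>0)}\quad\text{almost surely},
$$

where $I$ denotes the indicator. By Fatou's lemma, $\varepsilon_j(\cdot)$ is lower semicontinuous. The feasible set of (1) is therefore compact, and it contains $x'$. With zero levels, this also covers $\varphi_\infty$.

**Remark 2.3.** For comparison, the proof in [2] sets $\delta_N=F(x_N)$ and relies on

$$
\varepsilon_j(x_N)\le P\big(0<p_j(x_N,\omega)\le\sqrt{\delta_N}\big)+\sqrt{\delta_N}.\tag{6}
$$

The probability on the right is stated there to tend to zero. This is true under (iv), but it requires an argument, because the distribution of $p_j(x_N,\omega)$ changes with $N$; see Example 3.2. Indeed, that probability lies between $\varepsilon_j(x_N)-\sqrt{\delta_N}$ and $\varepsilon_j(x_N)$, so its convergence to zero is equivalent to the limit being proved. Applying (iv) at the cluster point gives that limit directly and makes (6) unnecessary.

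## 3. THE ASSUMPTION ON ACTIVE CONSTRAINTS

This section is not needed for Theorem 2.1. The proof used (iv) only once, at a point $z$ with $F(z)=0$. The property obtained there is exactly what the theorem requires.

**Proposition 3.1.** Let $X\ne\emptyset$ be compact, let $\vartheta_1,\dots,\vartheta_m$ be penalty functions, and assume (i)–(iii). Statements (a)–(c) hold for every continuous objective $f$ if and only if

(iv′) each function $\varepsilon_j:X\to[0,1]$ is continuous at every $z\in X$ with $F(z)=0$.

**Proof.** Under (iv′), the relations $x_N\to z$ and $F(z)=0$ give $\varepsilon_j(x_N)\to\varepsilon_j(z)=0$. The rest of the proof of Theorem 2.1 is unchanged.

Suppose that (iv′) fails. Then there are an index $j$, a number $c>0$ and points $z^l\to z$ in $X$ with $F(z)=0$ and $\varepsilon_j(z^l)\ge c$. Hence $0<F(z^l)\to0$, and $N_l=F(z^l)^{-1/2}\to\infty$. For the continuous objective $f=-2\sqrt F$ we have

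$$
f(x)+NF(x)=N\Big(\sqrt{F(x)}-\frac1N\Big)^2-\frac1N .
$$

Thus $z^l$ solves (2) with $N=N_l$, and (b) fails. □

Condition (iv′) holds automatically when $X$ is finite. For bounded pure integer programs, assumption (iv) can therefore be omitted from Theorem 2.1. In general it cannot.

**Example 3.2.** Take $X=[0,1]$, $m=k_1=1$, $g_{11}(x,\omega)=x$, $\vartheta_1(u)=(\max\{u,0\})^2$ and $f(x)=-2x$. Assumptions (i)–(iii) hold. For $N\ge1$ we get $x_N=1/N$ and $\delta_N=1/N^2\to0$. Nevertheless, both $\varepsilon_1(x_N)$ and the probability on the right of (6) equal $1$.

## 4. CONCLUSION

Under the assumptions of [2], inequality (5), used first at the given almost surely feasible point and then at a cluster point of the penalized solutions, shows that the penalty term vanishes. Strict feasibility of the same cluster point shows that the violation probabilities vanish. Hölder's inequality and two feasibility comparisons complete the theorem. Monotonicity of the penalties is not needed, and assumption (iv) may be replaced by (iv′), which is also necessary if all continuous objectives are to be covered.
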